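# The Minimum Pseudo-Weight of Perm-Pseudocodewords

Claude

*Autonomous unpublished manuscript*

**Abstract.** The permanents of the maximal square submatrices of any $m+1$ columns of an $m\times n$ parity-check matrix form a pseudocodeword. We ask how small its AWGNC pseudo-weight can be made by choosing the columns, and answer this for random regular LDPC matrices with fixed column weight $q+1\ge3$ and fixed row weight $r+1>q+1$. With high probability, the minimum over all nonzero such pseudocodewords is linear in $n$ if and only if $r<q^3$. Otherwise it is $n^{4a+o(1)}$, where $a=\ln q/\ln(qr)$. This exponent is twice that of the known upper bound $O(n^{2a})$ on the true minimum pseudo-weight. The proof compares permanents by switching matchings along random paths, which are guided by a regularized form of the equations of the Bethe permanent.

## I. Introduction

MacKay and Davey [1] bounded the minimum distance of a code by building codewords from minors of its parity-check matrix $\mathbf H$. Smarandache and Vontobel [2] replaced the minors by integer permanents and obtained one pseudocodeword, called a *perm-pseudocodeword*, for each set $\beta$ of $m+1$ columns. In several of their small examples, this construction finds every minimal pseudocodeword that is not a codeword.

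Because permanents are hard to compute, Vontobel [4] suggested using Bethe permanents instead. Smarandache [3] studied the resulting vectors, and proposed to bound the minimum pseudo-weight by minimizing over $\beta$, with Bethe permanents standing in for exact ones in long codes. This raises a question that does not seem to have been asked. If all permanents were computed exactly and all sets $\beta$ were tried, how good would the bound be?

For random regular LDPC matrices with the degrees above, we find the exponent of this bound and show that it exceeds the true minimum pseudo-weight by a power of $n$. For $(3,6)$-regular matrices, every nonzero perm-pseudocodeword has linear pseudo-weight with high probability, although the fundamental cone contains vectors of pseudo-weight $O(n^{0.603})$.

The closest earlier result is the canonical completion bound of Koetter and Vontobel [5, Prop. 49], recalled in (1). It shows that no inequality valid on the whole fundamental cone can give our lower bounds. The paper [2] computes pseudo-weight histograms for the determinant analogue at length 20, and calls for probabilistic statements about long codes. Guruswami, Manohar and Mosheiff [6] show that the real kernel of a randomly signed regular matrix contains vectors of sublinear pseudo-weight. The comparisons between permanents and Bethe permanents in [7]–[9], and their recent refinements [10], [11], allow exponential errors in the worst case, whereas we need ratios of permanents within constant factors.

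Several of our tools are borrowed. Moving an unmatched vertex along an alternating path is the basic step of the Markov chains analyzed in [12]. Our equations (4) are the sum-product equations for monomer-dimer systems [13], [14], with a particular self-consistent choice of monomer weights. Lemma 9 adapts the idea of Haagerup's inequality [15] to graphs that are nearly forests.

Two examples complete this introduction. Section II contains the definitions and the question. Section III states and proves the answer, and Section IV concludes. The appendices contain the proofs of the lemma on the Bethe equations and of three lemmas on sparse graphs.

### A. Motivational Example

**Example 1.** This calculation is a heuristic and is not used in the proofs. An interior minimizer $\gamma$ of the Bethe free energy of a 0-1 matrix is doubly stochastic and satisfies $\gamma_{ij}(1-\gamma_{ij})=\chi_j/R_i$ on the support of the matrix, for some positive $\chi_j,R_i$ (see [4]).

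Solve these equations on the $(q+1,r+1)$-regular tree rooted at a variable node. Let $\gamma=x$ between a check and its parent, and $\gamma=y$ between a check and a child. Then $x+ry=1$ and $qx+y=1$, so
$$\frac{\chi_{\rm parent}}{\chi_{\rm child}}=\frac{x(1-x)}{y(1-y)}=\frac rq .$$
The canonical completion decays faster, by a factor $r$ per generation. Since the generations grow by a factor $qr$, the vector $\chi$ is square-summable exactly when $r>q^3$. We will prove that exact permanents have the same threshold, even for the most favorable $\beta$.

### B. Numerical Example

**Example 2.** For random regular matrices, (1) and Theorem 7 give the following values, with rounded exponents.

| Column and row weight | Exponent in (1) | Least pseudo-weight of a perm-pseudocodeword |
|---|---|---|
| $(3,6)$ | $0.602$ | $\Theta(n)$ |
| $(3,8)$ | $0.525$ | $\Theta(n)$ |
| $(3,9)$ | $0.500$ | $n^{1-o(1)}$, but $O(n/\ln n)$ |
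| $(3,30)$ | $0.341$ | $n^{0.683+o(1)}$ |
| $(4,27)$ | $0.504$ | $\Theta(n)$ |

## II. Definitions and the Question

Fix integers $2\le q<r$ and put
$$a\triangleq\frac{\ln q}{\ln(qr)}<\frac12 .$$
Throughout, $\mathbf H$ is a binary $m\times n$ matrix with column weight $q+1$ and row weight $r+1$. Its Tanner graph $\mathsf T$ has $N=m+n$ vertices. Checks are denoted by $i$ and variables by $j$. For $p>1$, the conjugate exponent is $p'$. If $W$ is a matrix indexed by vertices and $\Gamma$ is a walk, then $W(\Gamma)$ is the product of the entries of $W$ along $\Gamma$.

A *pseudocodeword* is a non-negative vector $\omega\in\mathbb R^n$ such that, at every check, each adjacent component is at most the sum of the other adjacent components. These vectors form the fundamental cone $\mathcal K(\mathbf H)$. The AWGNC pseudo-weight of $\omega\ne0$ is $w_{\rm p}(\omega)\triangleq\|\omega\|_1^2/\|\omega\|_2^2$. By [5, Prop. 49],
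$$\min_{0\ne\omega\in\mathcal K(\mathbf H)}w_{\rm p}(\omega)=O(n^{2a}).\tag{1}$$

**Definition 3.** For $\beta\subseteq[n]$ with $|\beta|=m+1$, the *perm-pseudocodeword* $\omega^\beta$ has components $\omega^\beta_j\triangleq\operatorname{perm}(\mathbf H_{\beta\setminus j})$ for $j\in\beta$, and $0$ elsewhere. It lies in $\mathcal K(\mathbf H)$ by [2, Thm. 9]. We put
$$w_{\rm perm}(\mathbf H)\triangleq\min\{w_{\rm p}(\omega^\beta):\omega^\beta\neq0\}.$$

We use only one property of random matrices.

**Definition 4.** The matrix $\mathbf H$ is *$C_0$-sparse* if every nonempty set $X$ of vertices of $\mathsf T$ spans at most
$$|X|\Big(1+\frac{C_0}{\ln(eN/|X|)}\Big)$$
edges.

**Lemma 5.** There is a constant $C_0=C_0(q,r)$ such that a uniformly random $\mathbf H$ is $C_0$-sparse with probability $1-O(n^{-1/2})$.

*Proof.* See Appendix B. ∎

**Question 6.** How does $w_{\rm perm}(\mathbf H)$ grow with $n$, and does it come close to (1)?

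From now on, $\mathbf H$ is $C_0$-sparse and $n$ is sufficiently large. The letters $C,c$ denote positive constants that may change from line to line. They may depend on $q,r,C_0$ and on fixed parameters, but not on $n$, $\mathbf H$ or $\beta$. Sparsity has two consequences.

**(S1)** For every $\xi\in(0,0.01]$ there is $\delta>0$ such that, if $|X|\le\delta n$, every $Y\subseteq X$ spans at most $(1+\xi)|Y|$ edges. By max-flow min-cut (cf. [16]), the edges inside $X$ then have a *fractional orientation*. This is a function $\alpha\ge0$ on ordered pairs of adjacent vertices with
$$\alpha(x,y)+\alpha(y,x)=1,\qquad \sum_y\alpha(x,y)\le1+\xi .$$
For distinct neighbors $x,z$, respectively $x,x',z$, of $y$ in $X$, it follows that
$$\alpha(y,z)\le\alpha(x,y)+\xi,\qquad \alpha(x,y)+\alpha(x',y)\ge1-\xi+\alpha(y,z).\tag{2}$$

**(S2)** Let $D\triangleq\lfloor\ln n/(5C_0)\rfloor$. Every ball of radius $D+1$ contains at most one cycle, a property called bicycle-freeness in [17]. Otherwise, a breadth-first tree and two further edges would give a set of at most $4D+5$ vertices with more edges than vertices, contrary to Definition 4.

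Call an edge $xy$ *safe at $x$* if deleting it from the ball of radius $D+1$ around $x$ leaves $y$ in a tree component not containing $x$. By (S2), at most two edges at any vertex are unsafe.

## III. The Threshold and Its Proof

**Theorem 7.** Let $2\le q<r$, let $\mathbf H$ be $(q+1,r+1)$-regular and $C_0$-sparse, and let $n$ be sufficiently large.

1. If $r<q^3$, then $cn\le w_{\rm perm}(\mathbf H)\le n$.
2. If $r=q^3$, then $n^{1-o(1)}\le w_{\rm perm}(\mathbf H)\le Cn/\ln n$.
3. If $r>q^3$, then $n^{4a-o(1)}\le w_{\rm perm}(\mathbf H)\le Cn^{4a}$.

The lower bounds also hold for the pseudo-weight of every nonzero non-negative combination of perm-pseudocodewords. By Lemma 5, all of this holds with high probability for a random regular $\mathbf H$.

The lower bounds come from Theorem 13 and the upper bounds from Theorem 14.

### A. Matchings and Alternating Walks

Fix $\beta$ with $\omega\triangleq\omega^\beta\ne0$. Let $G$ be the subgraph of $\mathsf T$ induced by $\beta$ and all checks, and let $\partial x$ be the neighborhood of $x$ in $G$. Variables of $G$ have degree $q+1$, and checks have degree at most $r+1$.

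A *state* is a matching of $G$ that covers all checks. It leaves one variable uncovered, its *hole*. Thus $\omega_j$ counts the states with hole $j$, and $\|\omega\|_1$ counts all states. A state orients $G$: matching edges point from variable to check, and all other edges from check to variable. Directed walks are non-backtracking, and the hole is a sink.

The next two lemmas are proved in Appendix B.

**Lemma 8.** Fix $\zeta>0$. Consider a random non-backtracking walk in $\mathsf T$ that starts along an edge safe at its initial vertex and makes at most $C\ln n$ steps. Suppose that, given its past, any two prescribed next steps have joint probability at most $1-\zeta$. Then it repeats a vertex with probability $o(1)$, uniformly over such walks.

**Lemma 9.** For $p>1$, $\Lambda\ge1$ and $\zeta>0$, there are $\delta,C>0$ with the following property. Let $W\ge0$ be a matrix indexed by at most $\delta n$ vertices and supported on an orientation of $\mathsf T$. Suppose that for every vertex $x$ and every $\ell\ge1$, the walks of length $\ell$ satisfy
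$$\sum_{\Gamma\text{ ending at }x}W(\Gamma)^p\le\Lambda,\qquad\sum_{\Gamma\text{ starting at }x}W(\Gamma)^{p'}\le\Lambda .$$
Then $\|W^L\|_{p\to p}\le Ce^{\zeta L}$ for all $L$.

**Lemma 10.** There are a constant $s\in(1,2]$ and an integer $L_2=O(\ln n)$ such that, for every state, with hole $l$, the vector
$$\pi(v)\triangleq q^{-L_2}\,\#\{\text{directed walks of length }2L_2\text{ from }v\text{ to }l\}$$
satisfies $\|\pi\|_1\le2$ and $\|\pi\|_s\le Cn^{-1/s'}$.

*Proof.* Let $U$ have entry $1$ on the directed matching edges and $1/q$ on the other directed edges. Then $\pi=U^{2L_2}e_l$, where $e_l$ is the unit vector at $l$. All column sums of $U$ are $1$, except for $(q+1)/q$ at the sink $l$. Hence $\|U^ue_l\|_1\le2$ for all $u$.

Choose $s'\ge2$ with $q^{s'}>r$, and then $\nu>1$ with $\nu^{2s}q^{1-s}\le1$ and $\nu^{2s'}rq^{-s'}\le1$. Grouping steps in pairs shows that the restrictions of $\nu U$ satisfy the hypotheses of Lemma 9 with $p=s$ and a constant $\Lambda$. Taking $\zeta=\frac12\ln\nu$, we find $\delta>0$ and an even constant $\ell$ such that
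$$\|(U|_X)^\ell\|_{s\to s}\le\tfrac12\qquad\text{whenever }|X|\le\delta n .$$

Let $f\ge0$ and $\|f\|_1\le2$. At most $2n/K$ entries of $f$ exceed $K/n$. For a large constant $K$, their $\ell$-neighborhood has at most $\delta n$ vertices. Treating these entries and the remaining ones separately gives
$$\|U^\ell f\|_s\le\tfrac12\|f\|_s+Cn^{-1/s'}.$$
Iterate this $\lceil\log_2n\rceil$ times, starting from $e_l$. ∎

### B. Regularized Bethe Equations

Write $i'\sim i$ if $i'$ and $i$ are distinct checks with a common neighbor in $G$. Given numbers $t_i$ on the checks and $V_{ij}$ on the edges of $G$, put
$$R_i\triangleq t_i+\sum_{j\in\partial i}V_{ij},\qquad S_{ij}\triangleq R_i-V_{ij},\qquad z_j\triangleq\frac{\varepsilon}{\max_{i\in\partial j}R_i}.\tag{3}$$

**Lemma 11.** Fix $\varepsilon\in(0,1)$ and $p>1$ with $1-1/p<2a$. There are $\eta\in(0,1)$ and $C$ such that, for every $\beta$ with $\omega^\beta\ne0$, the equations
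$$\frac1{V_{ij}}=z_j+\sum_{i'\in\partial j\setminus i}\frac1{S_{i'j}},\qquad t_i=1+\eta\sum_{i'\sim i}R_{i'}\tag{4}$$
have a positive solution with $\sum_iR_i^p\le Cn$.

*Proof.* See Appendix A. ∎

**Remark 12.** Put
$$\gamma_{ij}\triangleq\frac{V_{ij}}{R_i},\qquad\chi_j\triangleq\Big(z_j+\sum_{i\in\partial j}\frac1{S_{ij}}\Big)^{-1}.$$
Then (4) gives $\gamma_{ij}=\chi_j/S_{ij}$. Hence $\gamma_{ij}(1-\gamma_{ij})=\chi_j/R_i$, as in Example 1, and
$$\sum_{i\in\partial j}\gamma_{ij}=1-z_j\chi_j\le1.\tag{5}$$

For distinct $i,i'\in\partial j$, define the transition probability
$$Q_j(i'\mid i)\triangleq\frac{1/S_{i'j}}{\sum_{i''\in\partial j\setminus i}1/S_{i''j}} .$$
It satisfies
$$\frac\eta q\le Q_j(i'\mid i)\le1-\frac\eta q,\qquad Q_j(i'\mid i)^{1+\varepsilon}\le\frac{V_{ij}}{S_{i'j}}.\tag{6}$$
The first two inequalities follow from $q\ge2$ and from $S_{i''j}\ge t_{i''}\ge\eta R_{i'}\ge\eta S_{i'j}$ for $i''\ne i'$. For the last, write $Q=Q_j(i'\mid i)$ and take a third check $i''\in\partial j$. Since $z_j\le\varepsilon/S_{i''j}$,
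$$\frac{Q}{V_{ij}/S_{i'j}}\le1+\varepsilon Q_j(i''\mid i)\le1+\varepsilon(1-Q)\le Q^{-\varepsilon}.$$

### C. Every Perm-Pseudocodeword Is Spread Out

**Theorem 13.** Let $\mathbf H$ be as in Theorem 7, and fix $0<b<2a$. For all $\beta$ and all $J\subseteq[n]$,
$$\sum_{j\in J}\omega^\beta_j\le C\Big(\frac{|J|}n\Big)^b\|\omega^\beta\|_1 .$$

*Proof.* We may assume $\omega=\omega^\beta\ne0$ and $J\subseteq\beta$. Take $s$ from Lemma 10, and choose $b_1,p,\varepsilon$ with
$$b<b_1<1-\frac1p<2a,\qquad 0<3s'\varepsilon<\min\{\tfrac12,\ b_1-b\}.$$
Take a solution from Lemma 11, and put $R^*_j\triangleq\max_{i\in\partial j}R_i$. Then $\sum_j(R_j^*)^p\le Cn$.

*Step 1: Reduction.* It suffices to prove $\sum_{j\in J}\omega_j\le C\sigma^b\|\omega\|_1$ when
$$1/n\le\sigma\le1,\qquad |J|\le\sigma n,\qquad R^*_j\le C/\sigma\ \text{ on }J.\tag{7}$$
Indeed, sort a general $J$ by decreasing $R_j^*$. The elements with ranks in $[2^u,2^{u+1})$ satisfy (7) with $\sigma=2^u/n$, and the resulting bounds form a geometric series.

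We may also assume that $\sigma$ is below a small constant $\sigma_0$, to be chosen last. Put $\theta\triangleq\sigma^{3s'}$, so that $\theta^{-\varepsilon}\le\sigma^{-1/2}$.

*Step 2: Moving the hole.* From a state with hole $j_0\in J$, generate a walk $j_0,i_1,j_1,i_2,\dots$, where $j_u$ is the partner of $i_u$ in that state. Choose $i_1$ uniformly in $\partial j_0$. The walk then has two phases.

In the first phase, choose $i_{u+1}$ according to $Q_{j_u}(\cdot\mid i_u)$. This phase ends at the first $j_L$ for which the walk $\Gamma=(j_0,\dots,j_L)$ satisfies
$$Q(\Gamma)\triangleq\prod_{u=1}^{L-1}Q_{j_u}(i_{u+1}\mid i_u)\le\theta .$$
By (6), $Q(\Gamma)\ge\eta\theta/q$, and $\Gamma$ has length at most $L_1=C\ln(1/\sigma)$. In the second phase, make $L_2$ further moves, each time choosing $i_{u+1}$ uniformly in $\partial j_u\setminus i_u$.

The first edge is safe with probability at least $1/3$. By Lemma 8, the whole walk is therefore a path with probability at least $1/4$. In that case, exchange matching and non-matching edges along it. In the new state, the path is directed from $j_0$ to the new hole. The new state and the path determine the old state. Counting by new states gives
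$$\frac14\sum_{j\in J}\omega_j\le\sum_{\text{states }\mu}\ \sum_vf_\mu(v)\pi_\mu(v).\tag{8}$$
Here $\pi_\mu$ is the vector of Lemma 10, and $f_\mu(v)$ is the sum of $Q(\Gamma)$ over completed first-phase walks from $J$ to $v$ that are directed in $\mu$. It remains to bound the inner sum by $C\sigma^b$. We fix $\mu$ and drop it from the subscripts.

*Step 3: Comparison with a substochastic matrix.* Write $\mu(x)$ for the partner of $x$. Define $P$ on the directed edges by
$$P(j,\mu(j))\triangleq1,\qquad P(i,j)\triangleq\frac{V_{ij}}{S_{i,\mu(i)}}\quad(j\in\partial i\setminus\mu(i)).$$
Its row sums are at most $1$, by (3).

Put $g(i)=g(\mu(i))\triangleq1-\gamma_{i,\mu(i)}$, and $g\triangleq1$ at the hole. Then $g(i)P(i,j)=\gamma_{ij}$ on non-matching edges, so (5) gives $gP\le g$. Moreover, for any $i'\sim i$,
$$1\ge g(i)\ge t_i/R_i\ge\eta R_{i'}/R_i\ge\eta^2 .$$
Consequently, every power of $P$ has row sums at most $1$ and column sums at most $\eta^{-2}$.

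For a first-phase walk directed in $\mu$, we have $\mu(i_u)=j_{u-1}$. By (6),
$$Q(\Gamma)^{1+\varepsilon}\le\prod_{u=1}^{L-1}\frac{V_{i_uj_u}}{S_{i_{u+1}j_u}}=\frac{S_{i_1j_0}}{V_{i_Lj_L}}\,P(\Gamma).$$
Since all $S_{ij}\ge1$, (4) gives $V_{ij}\ge1/(q+1)$. Therefore
$$Q(\Gamma)\le C\theta^{-\varepsilon}\min\{\theta,\ R^*_{j_0}P(\Gamma)\}.\tag{9}$$

*Step 4: Splitting the walks.* Let $\varphi$ be the row vector equal to $R^*$ on $J$ and to $0$ elsewhere. Hölder's inequality gives $\|\varphi\|_1\le C\sigma^{1-1/p}n$. Hence the set
$$X\triangleq\{x:(\varphi P^u)(x)\ge\sigma^{b_1}\text{ for some }0\le u\le L_1\}$$
has size at most $C(L_1+1)\sigma^{1-1/p-b_1}n$. Thus $|X|/n$ can be made arbitrarily small by decreasing $\sigma_0$. Write $f=f_1+f_2$, where $f_2$ collects the walks contained in $X$.

Every walk counted by $f_1$ is at some $x\notin X$ at some time $u$. By (9),
$$f_1(v)\le C\theta^{-\varepsilon}\sum_{0\le u\le\ell\le L_1}\ \sum_{x\notin X}(\varphi P^u)(x)P^{\ell-u}(x,v)\le C\theta^{-\varepsilon}L_1^2\sigma^{b_1}\le C\sigma^b .$$
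Since $\|\pi\|_1\le2$, we get $\sum_vf_1(v)\pi(v)\le C\sigma^b$.

For $f_2$, (7), (9) and the column sums give
$$\|f_2\|_\infty\le C\theta^{-\varepsilon}L_1/\sigma\le C\sigma^{-2}.$$
Let $W$ be the entrywise square root of $P|_X$. For small $\sigma_0$, Lemma 9 applies to $W$ with $p=2$, $\Lambda=\eta^{-2}$, and a constant $\zeta$ such that $e^{\zeta L_1}\le\sigma^{-1/2}$. Bounding the minimum in (9) by the geometric mean, we obtain
$$\|f_2\|_2\le C\theta^{1/2-\varepsilon}\|\varphi\|_1^{1/2}\sum_{\ell\le L_1}\|W^\ell\|_{2\to2}\le C\theta^{1/2}\sigma^{-2}\sqrt n .$$
It follows that
$$\|f_2\|_{s'}^{s'}\le\|f_2\|_\infty^{s'-2}\|f_2\|_2^2\le C\theta\sigma^{-2s'}n=C\sigma^{s'}n .$$
Hölder's inequality and Lemma 10 now give $\sum_vf_2(v)\pi(v)\le C\sigma\le C\sigma^b$. Substituting both bounds in (8) proves the theorem. ∎

### D. Perm-Pseudocodewords of Small Pseudo-Weight

The next result shows that Theorem 13 fails for $b>2a$.

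**Theorem 14.** Let $\mathbf H$ be as in Theorem 7. Some nonzero $\omega^\beta$ satisfies $\|\omega^\beta\|_\infty\ge cn^{-2a}\|\omega^\beta\|_1$. If $r=q^3$, some nonzero $\omega^\beta$ satisfies $w_{\rm p}(\omega^\beta)\le Cn/\ln n$.

*Proof.* The $1$-norm is additive on non-negative vectors, and the other norms are subadditive. It therefore suffices to find a non-negative combination $\kappa$ of perm-pseudocodewords with these properties.

Fix a variable $j_*$, let $k\triangleq\lfloor\log_{qr}n\rfloor$, and put
$$d_j\triangleq\max\{0,\ k-\tfrac12\operatorname{dist}(j_*,j)\},\qquad\rho_j\triangleq r^{-d_j}.$$
Consider all matchings of $\mathsf T$ that cover the checks. They exist by Hall's theorem. Give each the weight $\prod_{j\text{ uncovered}}\rho_j$, let $Z$ be the total weight, and let $\Pr$ be the resulting distribution. Define
$$\kappa\triangleq\frac1Z\sum_\beta\Big(\prod_{l\notin\beta}\rho_l\Big)\omega^\beta,\qquad\text{so that}\qquad\kappa_j=\frac{\Pr(j\text{ uncovered})}{\rho_j}.$$
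At most $2(qr)^u$ variables lie at distance $2u$ from $j_*$. Hence
$$\|\kappa\|_1\le\sum_jr^{d_j}\le n+2\sum_{u=0}^k(qr)^ur^{k-u}\le5n .$$
We claim that
$$\kappa_j\ge c\,(r/q)^{d_j}\qquad\text{for all }j.\tag{10}$$

Take a matching that covers $j$, and start a walk at the partner of $j$. From a check, move uniformly to one of the $r$ neighbors other than its partner. Stop if this variable is uncovered, and otherwise move to its partner. This is the insertion walk of cuckoo hashing [18].

Tracing walks backwards shows that at most $q^L$ walks with $L$ checks end at a given covered variable. The walk thus survives $L$ checks with probability at most $n(q/r)^L$, which is $o(1)$ for a suitable $L=O(\ln n)$. Its first edge is safe with probability at least $1/3$, since $r\ge3$. By Lemma 8, with probability at least $1/4$ it stops without repeating a vertex. It then avoids $j$, because a visit to $j$ would return it to its starting check.

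Prepend $j$ to such a walk, with $L$ checks and endpoint $j'$, and switch along the resulting path. This uncovers $j$ and covers $j'$. The old weight is the new weight times $\rho_{j'}/\rho_j$, and $\rho_{j'}\le r^{-\max\{0,d_j-L\}}$. Given the new matching, there are at most $(q+1)q^{L-1}$ possible paths, each of which was chosen with probability $r^{-L}$. Therefore
$$\tfrac14\Pr(j\text{ covered})\le\kappa_j\sum_{L\ge1}(q+1)q^{L-1}r^{-\max\{L,d_j\}}\le C\kappa_j(q/r)^{d_j}.$$
Also $\Pr(j\text{ uncovered})=\kappa_jr^{-d_j}\le\kappa_j(q/r)^{d_j}$. The two probabilities sum to $1$, which proves (10).

In particular, $\kappa_{j_*}\ge cn^{1-2a}$, which gives the first assertion.

If $r=q^3$, then $(r/q)^2=qr$. Behind a safe edge at $j_*$ there are $r(qr)^{u-1}$ variables at distance $2u$, for each $1\le u\le\min\{D/2,k\}$. By (10), each of these layers contributes at least $c(qr)^k$ to $\|\kappa\|_2^2$. Hence $\|\kappa\|_2^2\ge cn\ln n$, which gives the second assertion. ∎

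*Proof of Theorem 7.* The upper bounds follow from Theorem 14 and from $w_{\rm p}(\omega)\le\min\{n,\ \|\omega\|_1^2/\|\omega\|_\infty^2\}$.

The inequality of Theorem 13 is linear, so it holds for every non-negative combination $\omega$ of perm-pseudocodewords. The $u$th largest component of $\omega$ is then at most $Cu^{b-1}n^{-b}\|\omega\|_1$. For $\omega\ne0$, this gives
$$\frac1{w_{\rm p}(\omega)}\le Cn^{-2b}\sum_{u=1}^nu^{2b-2}.$$
If $r<q^3$, then $2a>1/2$, and taking $b>1/2$ makes the right side $O(1/n)$. If $r\ge q^3$, the right side is $O(n^{-2b})$ for every fixed $0<b<2a\le1/2$. ∎

## IV. Concluding Remarks

For random regular LDPC matrices with $2\le q<r$, an exhaustive search through the perm-pseudocodewords gives the bound $n^{\min\{1,4a\}+o(1)}$ with high probability. The true minimum pseudo-weight is $O(n^{2a})$. The gap is thus already present with exact permanents, and taking non-negative combinations does not reduce it.

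For $r\ge q^3$, our two bounds differ by a factor $n^{o(1)}$. We expect the upper bounds to give the right order, but have not proved this. Also, perm-pseudocodewords are the case $M=1$ of the degree-$M$ Bethe permanent vectors of [3]. Our proof moves a single unmatched variable, while degree $M$ would require moving $M$ of them into one fiber of a cover. We make no claim for $M\ge2$ or for the limit $M\to\infty$.

## Appendix

### A. Proof of Lemma 11

Call $(V,t)$, with $V\ge0$ and $t\ge1$, a *subsolution* if
$$V_{ij}\le\Big(z_j+\sum_{i'\in\partial j\setminus i}\frac1{S_{i'j}}\Big)^{-1},\qquad t_i\le1+\eta\sum_{i'\sim i}R_{i'}.\tag{11}$$
The right sides are continuous and non-decreasing in $(V,t)$. Iterating them from $V=0$, $t=1$ produces an increasing sequence of subsolutions. It therefore suffices to prove $\sum_iR_i^p\le Cn$ for every subsolution, since the sequence then converges to a positive solution.

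Order the checks by decreasing $R_i$. Let $A$ consist of the first $\lceil\delta_1n\rceil$ checks, and let $\lambda\triangleq\min_{i\in A}R_i\ge1$. The constant $\delta_1$ is fixed in Step 1. Until the last paragraph, all constants are independent of $\eta$, provided that $\eta$ is small enough.

*Step 1: $\|R\|_p\le Cn^{1/p}\lambda$.* The assumption $1-1/p<2a$ means that $\tau_0\triangleq q^{-2p}(qr)^{p-1}<1$. Choose $K$ large and then $\xi\le0.01$ small, so that
$$\tau\triangleq\tau_0e^{2K\xi}+qr^pe^{-K/10}<1 .$$
Let $X$ be the set of vertices of $G$ within distance $3$ of $A$. Choose $\delta_1$ so small that (S1) applies to $X$, and let $\alpha$ be a fractional orientation.

For $i\in A$ and $j\in\partial i$, define $\hat V_{ij}$ as follows.

- *Case I:* $\alpha(j,i')\le0.6$ for all $i'\in\partial j\setminus i$. Put $\hat V_{ij}\triangleq q^{-2}\sum_{i'\in\partial j\setminus i}\sum_{j'\in\partial i'\setminus j}V_{i'j'}$.
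- *Case II:* $\alpha(j,i'')>0.6$ for some $i''\in\partial j\setminus i$. Pick $i'\in\partial j\setminus\{i,i''\}$ and put $\hat V_{ij}\triangleq\sum_{j'\in\partial i'\setminus j}V_{i'j'}$.

By (11), using in Case I that the harmonic mean is at most the arithmetic mean,
$$V_{ij}\le\hat V_{ij}+\sum_{i'\in\partial j\setminus i}t_{i'}.\tag{12}$$
Each term of $\hat V_{ij}$ corresponds to a walk $(i,j,i',j')$. By convexity, $\hat V_{ij}^p$ is at most $\tau_0\sum V_{i'j'}^p$ in Case I, and at most $r^{p-1}\sum V_{i'j'}^p$ in Case II.

The *drop* $\alpha(i,j)-\alpha(i',j')$ of such a walk is at least $-2\xi$, by (2). Call the walk *flat* if its drop is less than $0.1$. In Case II, $\alpha(i,j)>0.59$ and $\alpha(i',j')<0.42$, so no walk is flat. Every flat walk therefore belongs to Case I and has $\alpha'\triangleq\alpha(i',j')\le0.61$.

At most one flat walk ends with a given edge $(i',j')$. If two such walks had different variables $j$, then (2) at $i'$ would give $2(\alpha'+0.11)>0.99+\alpha'$. If they had the same $j$ and different checks $i$, then (2) at $j$ would give $2(\alpha'+0.1)>0.98+\alpha'$. Both contradict $\alpha'\le0.61$.

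In total, at most $qr$ walks end with a given edge. It follows that
$$\sum_{i\in A,\ j\in\partial i}e^{-K\alpha(i,j)}\hat V_{ij}^p\le\tau\sum_{(i',j')\text{ in }X}e^{-K\alpha(i',j')}V_{i'j'}^p .$$
Apply the triangle inequality for this weighted norm to (12). Since $\tau<1$ and $V_{i'j'}\le\lambda$ for $i'\notin A$, we obtain $\|V\|_p\le C(n^{1/p}\lambda+\|t\|_p)$. By (3), a bound of the same form holds for $\|R\|_p$.

Finally, $\|t\|_p\le n^{1/p}+C\eta\|R\|_p$. For small $\eta$, this proves Step 1. In particular,
$$\sum_iR_i\le Cn\lambda,\qquad\sum_it_i\le n+C\eta n\lambda.\tag{13}$$
It remains to bound $\lambda$, so we may assume that it exceeds a large constant. Define $\gamma$ and $\chi$ as in Remark 12. For a subsolution, (5) becomes $\sum_i\gamma_{ij}\le1-z_j\chi_j$.

*Step 2: At least $cn$ variables $j$ satisfy $z_j\chi_j\ge c$ and $\min_{i\in\partial j}R_i\ge c\lambda$.* For $i\in A$, let $j(i)$ maximize $V_{ij}$ over $\partial i$. This set is nonempty because a state exists. Discard three kinds of checks from $A$.

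1. Those with $t_i>R_i/2$. By (13), there are at most $|A|/10$ of them, as $\lambda$ is large and $\eta$ is small.
2. Those for which $j(i)$ has a neighbor $i'$ with $R_{i'}>K'\lambda$. By (13), there are at most $|A|/10$ of them, for a large constant $K'$.
3. Those that come last in the ordering among the neighbors of $j(i)$. If there are $u$ of them, their variables $j(i)$ are distinct and have all their neighbors in $A$. By (S1), $3u\le1.01(u+|A|)$, so $u\le0.51|A|$.

At least $|A|/4$ checks remain, and they yield at least $|A|/(4q+4)$ distinct variables.

Let $i$ be a remaining check and $j=j(i)$. Then $V_{ij}\ge\lambda/(2r+2)$ and $\varepsilon/(K'\lambda)\le z_j\le1/\lambda$. Some other $i'\in\partial j$ has $S_{i'j}\le R_{i'}\le R_i$, so (11) gives $1/V_{ij}\ge z_j+1/R_i$. Hence
$$S_{ij}=R_iV_{ij}\Big(\frac1{V_{ij}}-\frac1{R_i}\Big)\ge\frac{\varepsilon V_{ij}}{K'} .$$
By (11), we also have $S_{i''j}\ge V_{ij}$ for all $i''\in\partial j\setminus i$. Thus all values of $S$ at $j$ are at least $c\lambda$. So is $\chi_j$, and Step 2 follows.

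*Step 3: $\lambda\le C$.* Let $0<h\le1/2$ and $y_j\triangleq\min_{i\in\partial j}R_i^h$. A state matches all variables but one to distinct checks, so
$$\sum_jy_j\le\sum_iR_i^h+\max_iR_i^h.\tag{14}$$

Fix $j$, and let $i_0$ minimize $R_i$ over $\partial j$. For $i\in\partial j\setminus i_0$, put $x\triangleq R_i/R_{i_0}\ge1$. Since $V_{ij}\le S_{i_0j}\le R_{i_0}$, we have $\gamma_{ij}\le1/x$. Therefore
$$\gamma_{ij}(R_i^h-y_j)\le y_j(x^h-1)/x\le hy_j .$$
Using (3) and $t_i\le R_i$, we get
$$\sum_iR_i^h=\sum_it_iR_i^{h-1}+\sum_j\sum_{i\in\partial j}\gamma_{ij}R_i^h\le\sum_it_i^h+\sum_jy_j(1-z_j\chi_j+qh).$$
Together with (14), this yields
$$\sum_jy_jz_j\chi_j\le qh\sum_jy_j+\sum_it_i^h+\max_iR_i^h .$$

By Step 2, the left side is at least $cn\lambda^h$. We bound the right side by (13), (14) and Jensen's inequality, and divide by $n\lambda^h$. The result is
$$c\le C(h+\eta^h+n^{-1/2})+\lambda^{-h},$$
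with $c,C$ independent of $h$ and $\eta$. Choose first $h$ and then $\eta$ small. For large $n$, it follows that $\lambda^{-h}\ge c/2$. Thus $\lambda$ is bounded, and Step 1 completes the proof. ∎

### B. Lemmas on Sparse Graphs

*Proof of Lemma 5.* We use the standard first-moment argument in the configuration model. For fixed degrees, this model is simple with probability bounded away from zero, and is uniform conditioned on being simple [19].

Let $\Delta=r+1$. A given set of $x$ vertices spans at least $y$ edges with probability at most $2^{\Delta x}(\Delta x/N)^y$, and this requires $y\le\Delta x$. There are at most $(eN/x)^x$ such sets. The expected number that span at least $y$ edges is thus at most
$$C_1^x\Big(\frac{x}{eN}\Big)^{y-x},\qquad C_1=(2e\Delta)^\Delta .$$
For the least $y$ violating Definition 4, we have $y-x\ge1$ and $y-x\ge C_0x/\ln(eN/x)$. The expectation is then at most $C_1^xe^{-C_0x/2}\sqrt{x/N}$. Take $e^{C_0/2}\ge2C_1$ and sum over $x$. ∎

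*Proof of Lemma 8.* Write the walk as $x_0,x_1,\dots$, and suppose that its first repetition occurs at time $t$. Since the first edge is safe, $t\ge D+2$. Condition on the walk up to time $v=t-1-D$.

The next $D$ steps form a path in the ball of radius $D$ around $x_v$. Its endpoint $x_{t-1}$ is either adjacent to one of $x_0,\dots,x_v$, or lies on the unique cycle of that ball. This leaves $O(\ln n)$ possible endpoints. By (S2), each is reached by at most two paths in the ball, and each path has probability at most $(1-\zeta)^{\lfloor D/2\rfloor}$. Summing over $t$ gives $O(\ln^2n)(1-\zeta)^{\lfloor D/2\rfloor}=o(1)$. ∎

*Proof of Lemma 9.* Take $\delta$ and $\alpha$ from (S1), for a small $\xi$ chosen below. Along a directed walk of length $L$, the values of $\alpha$ lie in $[0,1]$ and increase by at most $\xi$ per step. Their total variation is thus at most $1+2\xi L$. Cut the walk greedily into maximal pieces on which the values of $\alpha$ differ by at most $0.1$. There are at most $11+20\xi L$ pieces.

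Call a piece *high* if $\alpha>0.3$ throughout, and *low* otherwise. On a low piece, $\alpha\le0.4$ throughout.

At most three high pieces of a given length start at a given vertex. Indeed, there are at most three possible first edges. If an edge $(x,y)$ had two possible continuations, then
$$\sum_z\alpha(y,z)\ge(1-\alpha(x,y))+(\alpha(x,y)-0.1)+0.3>1+\xi .$$
At most one low piece of a given length ends at a given vertex, since two edges into $y$ with $\alpha\le0.4$ would give $\sum_z\alpha(y,z)\ge1.2$.

Consider the matrix whose $(x,y)$ entry is the sum of $W(\Gamma)$ over high pieces of a fixed length from $x$ to $y$. By Hölder's inequality and the first hypothesis, its $p\to p$ norm is at most $3^{1/p'}\Lambda^{1/p}\le3\Lambda$. The same bound holds for low pieces, by transposition and the second hypothesis.

Entrywise, $W^L$ is at most the sum of the products of these matrices, over all choices of lengths and types with at most $11+20\xi L$ pieces. Hence, for $0<u\le1$,
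$$\|W^L\|_{p\to p}\le\sum_{k\le11+20\xi L}\binom Lk(6\Lambda)^k\le(6\Lambda/u)^{11+20\xi L}(1+u)^L .$$
Take $u=\min\{1,\zeta/2\}$, and then $\xi$ sufficiently small. ∎

## References

[1] D. J. C. MacKay and M. C. Davey, "Evaluation of Gallager codes for short block length and high rate applications," in *Codes, Systems, and Graphical Models*, Springer, 2001.

[2] R. Smarandache and P. O. Vontobel, "Absdet-pseudo-codewords and perm-pseudo-codewords: definitions and properties," arXiv:0904.2022.

[3] R. Smarandache, "Pseudocodewords from Bethe permanents," arXiv:1112.4625.

[4] P. O. Vontobel, "The Bethe permanent of a non-negative matrix," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[5] P. O. Vontobel and R. Koetter, "Graph-cover decoding and finite-length analysis of message-passing iterative decoding of LDPC codes," arXiv:cs/0512078.

[6] V. Guruswami, P. Manohar, and J. Mosheiff, "$\ell_p$-spread and restricted isometry properties of sparse random matrices," arXiv:2108.13578.

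[7] L. Gurvits, "Unharnessing the power of Schrijver's permanental inequality," arXiv:1106.2844.

[8] N. Anari and A. Rezaei, "A tight analysis of Bethe approximation for permanent," arXiv:1811.02933.

[9] Y. Huang, N. Kashyap, and P. O. Vontobel, "Degree-$M$ Bethe and Sinkhorn permanent based bounds on the permanent of a non-negative matrix," arXiv:2306.02280.

[10] N. Anari, "Beyond the Bethe approximation of the permanent," arXiv:2608.28031.

[11] I. Narang and W. Perkins, "Structural corrections to the Bethe approximation of the permanent," arXiv:2608.31061.

[12] M. Jerrum and A. Sinclair, "Approximating the permanent," *SIAM J. Comput.*, vol. 18, 1989.

[13] O. J. Heilmann and E. H. Lieb, "Theory of monomer-dimer systems," *Comm. Math. Phys.*, vol. 25, 1972.

[14] L. Zdeborová and M. Mézard, "The number of matchings in random graphs," *J. Stat. Mech.*, 2006.

[15] U. Haagerup, "An example of a non nuclear $C^*$-algebra, which has the metric approximation property," *Invent. Math.*, vol. 50, 1979.

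[16] S. L. Hakimi, "On the degrees of the vertices of a directed graph," *J. Franklin Inst.*, vol. 279, 1965.

[17] S. Mohanty, R. O'Donnell, and P. Paredes, "Explicit near-Ramanujan graphs of every degree," in *Proc. STOC*, 2020.

[18] D. Fotakis, R. Pagh, P. Sanders, and P. Spirakis, "Space efficient hash tables with worst case constant access time," *Theory Comput. Syst.*, vol. 38, 2005.

[19] N. C. Wormald, "Models of random regular graphs," in *Surveys in Combinatorics*, Cambridge Univ. Press, 1999.
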